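\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rf}{\mathrm{Ref}}
\newcommand{\Cl}{\mathrm{Cal}}
\newcommand{\Ds}{\mathrm{Dis}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Global Convergence of Iterative Aggregation--Disaggregation\\ by Bellman Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative aggregation--disaggregation (IAD) computes the stationary distribution
of a Markov chain by alternating an exact solve on a coarse partition with a
smoothing step on the full state space. The iteration is nonlinear. With one
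smoothing step per cycle it has long been known to converge locally, while
convergence from an arbitrary starting vector has remained open. We settle this
question for the classical smoothers. For every irreducible chain, every
partition, and every positive starting vector, IAD converges geometrically with
a single damped power, Jacobi, or block Jacobi step. Damping is unnecessary under
a mild condition on the zero pattern. The proof treats the coarse solve as an
exact Bellman calibration, which turns the Kullback--Leibler refinement error
into a global Lyapunov function. It gives explicit contraction factors that are
independent of the size of the chain and of how slowly it moves between blocks.
It also covers inexact coarse solves, general state spaces, and input--output
systems, where it makes the 1983 local theorem of Mandel and Sekerka global. For
sequential smoothers the answer is negative: on a strictly positive chain with
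eight states, the methods of Takahashi and of Koury, McAllister, and Stewart fail
from almost every starting vector.
\end{abstract}

\section{Introduction}

Iterative aggregation--disaggregation is a standard method for computing the
stationary distribution of a large Markov chain
\citep{takahashi1975,koury1984,stewart1994}. The states are divided into blocks.
Each cycle freezes the shape of the current estimate inside every block, finds
the block masses by solving a small Markov chain, and then applies one step of a
simple iteration such as the power method. The scheme arose in input--output
economics \citep{vakhutinsky1979}. It is used to update PageRank
\citep{langville2006}, it is the two-level core of multilevel Markov chain
solvers \citep{horton1994}, and it is the deterministic model for stratified
sampling methods in molecular simulation
\citep{warmflash2007,bellorivas2015,earle2023}.

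The coarse chain depends on the current estimate, so a cycle is a nonlinear map.
The coarse solve can also increase the error by a large factor, because small
distortions inside the blocks accumulate along the coarse chain. The general
theory has therefore taken one of two forms. One linearizes at the solution and
obtains local convergence \citep{mandel1983,marek1994}. The other performs enough
smoothing steps to undo any damage done by the coarse solve.
\citet{marek1998} prove a theorem of each kind: global convergence with
sufficiently many smoothing steps, and local convergence with one. These results
leave a basic question unanswered.
\begin{quote}
\emph{Does IAD with one smoothing step per cycle converge from every positive
starting vector?}
\end{quote}

We answer it with an idea from offline reinforcement learning.
\citet{vdlk2026cal} post-process an estimated occupancy ratio until it satisfies
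the adjoint Bellman equation on average over its own level sets. They call such
an estimate \emph{Bellman calibrated}, and they bound its error by its
\emph{refinement error}, the part of the error that no post-processing can
remove. The coarse solve in IAD is a calibration of this kind, with blocks in
place of level sets. It leaves the refinement error unchanged. The smoothing step
that follows reduces the Kullback--Leibler (KL) divergence from the solution.
Because its input is calibrated, this step does not move the block masses, and so
the whole reduction falls on the refinement error. That quantity is therefore
monotone along the iteration, even when the total error is not.

\medskip
\noindent\textbf{Contributions.}
We develop this observation in three directions.
\begin{enumerate}[leftmargin=1.5em,itemsep=0.25em]
\item We prove \textbf{global geometric convergence} of IAD with one power step,
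under a condition on the zero pattern that every damped chain satisfies
(Theorem~\ref{thm:global}). Neither reversibility nor weak coupling is assumed,
and the coarse problems may be solved inexactly.

\item We give \textbf{explicit global rates} that do not deteriorate as the chain
grows or as its blocks decouple (Theorem~\ref{thm:rate}). They extend to general
state spaces (Corollary~\ref{cor:general}) and to nonnegative linear systems
(Theorem~\ref{thm:linear}).

\item We \textbf{separate simultaneous from sequential smoothers}. After damping,
every nonnegative smoother with a block-diagonal preconditioner gives a globally
convergent method (Theorem~\ref{thm:local}). The two classical block
Gauss--Seidel variants can fail from almost every starting vector
(Theorem~\ref{thm:counter}).
\end{enumerate}

\subsection{Related work}

\paragraph{Local convergence.}
\citet{mandel1983} proved local convergence for nonnegative linear systems, and
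\citet{marek1994} treated Markov operators and inexact solves.
\citet{marek2006} and \citet{pultarova2008} related local convergence with one
power step to the zero pattern and the partition. \citet{earle2023} gave a new
local proof with interpretable asymptotic rates. Local arguments of this type use
a weighted Euclidean norm, which is the second-order expansion of our Lyapunov
function at the solution. \citet{cao1985} analyzed block smoothers for nearly
uncoupled chains. \citet{pultarova2011} showed that IAD with more smoothing steps
can diverge even locally, so a larger fixed number of steps is not automatically
safer. Our counterexample is in the same spirit as theirs.

\paragraph{Global convergence.}
The global theorems known to us modify the method or restrict the instance. They
use sufficiently many smoothing steps \citep{marek1998,marek2003}, add
safeguarding steps \citep{schweitzer1986}, or assume special structure, such as a
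partition with only one block that is not a singleton \citep{ipsen2006}.
\citet{earle2021} analyze a stratified sampler with a coarse eigenvector step,
with rates that involve both mixing within strata and motion between them. To our
knowledge, no earlier result gives global convergence with one smoothing step and
an arbitrary partition, even for strictly positive matrices.

\paragraph{Calibration and relative entropy.}
Calibration--refinement decompositions originate in forecasting
\citep{degroot1983}. We take their use for adjoint Bellman equations, including
the KL refinement error relative to the true solution, from \citet{vdlk2026cal}.
That paper builds on the KL contraction in \citet{vdlk2026fore}. It concerns
statistical post-processing in discounted problems and does not consider
aggregation algorithms. The monotonicity of relative entropy under a Markov
kernel is classical, as is its quantitative form \citep{cohen1993,delmoral2003}.
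The new step here is the cancellation of the coarse part of the divergence over
one cycle.

\section{Stationary distributions and iterative aggregation}

\subsection{Chains, partitions, and coarse matrices}

Let $P$ be an irreducible row-stochastic matrix on $\sX=\{1,\ldots,n\}$, with
stationary distribution $\pi$ and $\pi_{\min}=\min_i\pi_i$. Measures are row
vectors, and ratios of vectors are taken entrywise. Fix a partition of $\sX$ into
$K$ blocks, denoted by $I,J$. For a positive vector $x$, let
$x(I)=\sum_{i\in I}x_i$, and let $x_I$ be the probability vector obtained by
restricting $x$ to $I$ and normalizing. A \emph{block rescaling} of $x$ is a
vector $\sum_I z_Ix_I$, where $z$ is a positive probability vector on the blocks.

The coarse matrix associated with $x$ is
\[
  \bar P_x(I,J):=(x_IP)(J).
\]
It is stochastic and irreducible, so it has a unique stationary distribution,
which is positive. The stationary distribution of $\bar P_\pi$ is $(\pi(I))_I$.

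\subsection{The iteration}

Algorithm~\ref{alg:iad} states the method for a smoother $S\ge0$ satisfying
$\pi S=\pi$. All iterates are positive. Until Section~\ref{sec:smoothers} we use
the power smoother $S=P$. Replacing $P$ by $(1-\theta)\Id+\theta P$, with
$0<\theta<1$, changes neither $\pi$ nor the coarse solution associated with a
given $x$. The damped power smoother is thus a special case in which $P$ has a
positive diagonal.

\begin{algorithm}[h]
\caption{Iterative aggregation--disaggregation}
\label{alg:iad}
\begin{algorithmic}[1]
\Require Matrix $P$, partition, smoother $S$, and positive vector $x^0$.
\For{$k=0,1,2,\ldots$}
  \State Compute the stationary distribution $z^k$ of $\bar P_{x^k}$.
  \State Set $y^k\gets\sum_I z^k_I\,x^k_I$.
  \State Set $x^{k+1}\gets y^kS$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Bellman calibration for aggregation}

\subsection{The coarse solve as calibration}

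Call a positive probability vector $y$ \emph{calibrated} if
\begin{equation}
\label{eq:calibrated}
  (yP)(I)=y(I)\qquad\text{for every block }I.
\end{equation}
In terms of the ratio $\omega=y/\pi$ and a stationary transition $(X,X^+)$, this
says that $\mathbb E[\omega(X)\{g(X)-g(X^+)\}]=0$ for every function $g$ that is
constant on blocks. It is the balance condition of \citet{vdlk2026cal} with
discount factor one, tested against functions of the block label. For
$y=\sum_Iz_Ix_I$, equation~\eqref{eq:calibrated} reads $z\bar P_x=z$. Hence $y^k$
is the unique calibrated block rescaling of $x^k$.

\subsection{Calibration, refinement, and dissipation}

For nonnegative vectors, write
$D(p\|p')=\sum_i\{p_i\log(p_i/p'_i)-p_i+p'_i\}$. This is the KL divergence when
both vectors have mass one. Define the calibration error, the refinement error,
and the dissipation by
\begin{gather*}
  \Cl(y):=\max_I\log\frac{(yP)(I)}{y(I)},
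  \qquad
  \Rf(y):=\sum_I\pi(I)\,D(\pi_I\|y_I),\\
  \Ds(y):=D(\pi\|y)-D(\pi\|yP).
\end{gather*}
The calibration error is nonnegative, can be computed without knowing $\pi$, and
vanishes exactly when $y$ is calibrated. By the chain rule, $\Rf(y)$ is the
minimum of $D(\pi\|\cdot)$ over block rescalings of $y$. It depends only on the
shapes $y_I$, so $\Rf(y^k)=\Rf(x^k)$.

\begin{theorem}[Calibration--refinement identity]
\label{thm:identity}
For every positive probability vector $y$,
\begin{equation}
\label{eq:identity}
  \Rf(yP)=\Rf(y)-\Ds(y)+\sum_I\pi(I)\log\frac{(yP)(I)}{y(I)},
\end{equation}
and
\begin{equation}
\label{eq:blockwise}
  \Ds(y)\ge\sum_I\pi(I)\bigl\{D(\pi_I\|y_I)-D(\pi_IP\|y_IP)\bigr\}\ge0.
\end{equation}
The sum in \eqref{eq:identity} is at most $\Cl(y)$, and it is zero if $y$ is
calibrated. In particular, Algorithm~\ref{alg:iad} with $S=P$ satisfies
\[
  \Rf(x^{k+1})=\Rf(x^k)-\Ds(y^k)\le\Rf(x^k).
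\]
\end{theorem}

The order of the arguments in the divergence matters. With $\pi$ in the first
position, the blocks carry the fixed weights $\pi(I)$. In the opposite order they
would carry the weights $y(I)$, which the coarse solve changes.

For a calibrated vector, the refinement error controls the full error. The next
bound follows from the entrywise perturbation theory of Markov chains
\citep{ocinneide1993}. Throughout, let $\ell(h):=h+\sqrt{2h}$.

\begin{lemma}[Accuracy of calibrated vectors]
\label{lem:accuracy}
If $y$ is calibrated, then
\[
  \max_i\Bigl|\log\frac{(yP)_i}{\pi_i}\Bigr|
  \le\max_i\Bigl|\log\frac{y_i}{\pi_i}\Bigr|
  \le(2K-1)\,\ell\bigl(\Rf(y)/\pi_{\min}\bigr).
\]
\end{lemma}

Thus, with no assumption beyond irreducibility, the solution is a stable fixed
point and the iterates stay away from the boundary of the simplex.

\section{Global guarantees for one power step}

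\subsection{Convergence from every starting vector}

Convergence requires some form of aperiodicity. If $P$ is a cyclic permutation,
then $\Ds\equiv0$ and Theorem~\ref{thm:identity} shows that the refinement error
is conserved.

Given $m\ge1$ and $\alpha\in(0,1]$, say that states $i$ and $j$ \emph{coalesce}
if, for some $1\le L\le m$, there are paths $i=i_0,\ldots,i_L$ and
$j=j_0,\ldots,j_L$ with the following properties. Their endpoints agree, so
$i_L=j_L$. The states $i_t$ and $j_t$ share a block for $1\le t\le L$. Every
transition $a\to a'$ on either path has $\pi_aP_{aa'}\ge\alpha$. The states $i$
and $j$ themselves may lie in different blocks.

\begin{enumerate}[label=\textbf{A\arabic*},ref=A\arabic*,leftmargin=2.2em]
\item\label{cond:coalesce}
\textit{Coalescence.} There are $m,r\ge1$ and $\alpha\in(0,1]$ such that any two
states of the same block are joined by a chain of at most $r$ coalescing pairs.
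\end{enumerate}

Since $\alpha$ may be taken to be the smallest positive flow,
Condition~\ref{cond:coalesce} depends only on the zero pattern and the partition.
States with a common successor coalesce. The condition therefore holds for
\emph{every} partition when $PP^\top$ is irreducible, which is the hypothesis of
the local theorem of \citet{earle2023}. This includes every $P$ with a positive
diagonal, a positive row, or a positive column. The condition also holds when the
diagonal blocks of $P$ are primitive. For $K=1$ it is equivalent to aperiodicity.

\begin{theorem}[Global convergence]
\label{thm:global}
Assume Condition~\ref{cond:coalesce}, and let $x^0$ be any positive vector. For
each $k$, let $y^k$ be any block rescaling of $x^k$ and let $x^{k+1}=y^kP$. Then
\begin{equation}
\label{eq:global}
  \Rf(x^{k+m})
  \le\Bigl(1-\frac{\alpha}{4m^2r^2}\Bigr)\Rf(x^k)
  +\sum_{t=0}^{m-1}\Cl(y^{k+t}).
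\end{equation}
If $\Cl(y^k)\to0$, then $x^k\to\pi$ and $y^k\to\pi$. In
Algorithm~\ref{alg:iad} with $S=P$, the last sum vanishes and the convergence is
geometric.
\end{theorem}

The contraction factor in \eqref{eq:global} does not depend on the starting
vector. The last term gives a stopping rule for an iterative coarse solver,
because $\Cl(y^k)=\max_I\log\{(z\bar P_{x^k})_I/z_I\}$ when the solver returns
$z$. Any positive tolerances tending to zero suffice.

This also yields a convergent multilevel method. Fix a hierarchy of partitions
and suppose that $P$ has a positive diagonal, a property that all coarse matrices
inherit. Solve each coarse problem to its tolerance by the same method one level
down, and solve the coarsest problem exactly. By induction on the number of
levels, every inner loop terminates and the outer iteration converges.

\subsection{Rates determined within the blocks}

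The purpose of aggregation is to remove slow motion between blocks from the
convergence rate. The next theorem shows that this happens from the first cycle
onward. With total variation normalized to lie in $[0,1]$, let
\[
  \delta:=\max_I\ \sup_{i,j\in I}\|P(i,\cdot)-P(j,\cdot)\|_{\rm TV}.
\]
Only rows belonging to the same block are compared.

\begin{theorem}[Global contraction]
\label{thm:rate}
For every positive $x^0$, Algorithm~\ref{alg:iad} with $S=P$ satisfies
$\Rf(x^{k+1})\le\eta\,\Rf(x^k)$ for all $k\ge0$, with either of the following
choices of $\eta$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item One may always take $\eta=\delta$.
\item Suppose that each block has at most $n_0$ states and is strongly connected
by internal transitions of probability at least $p_0>0$, and that $P_{ii}\ge p_0$
for all $i$. Then one may take $\eta=1-p_0^{n_0}/(4n_0^3)$.
\end{enumerate}
\end{theorem}

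When $\eta<1$, Lemma~\ref{lem:accuracy} gives
$\max_i|\log(y^k_i/\pi_i)|\le\varepsilon$, for $\varepsilon\in(0,1]$, as soon as
\[
  k\ge\frac1{1-\eta}\,
  \log\frac{32K^2\,\Rf(x^0)}{\pi_{\min}\,\varepsilon^2}.
\]
The uniform starting vector has $\Rf(x^0)\le\log n$. No spectral gap of $P$ or of
the coarse chain appears. For example, the lazy simple random walk on a cycle of
even length $n\ge4$, aggregated into adjacent pairs, has $\delta=1/2$, while its
relaxation time is of order $n^2$.

Part (a) does not require a finite state space. Algorithm~\ref{alg:iad} and the
definitions of $\Rf$ and $\delta$ apply verbatim to measures.

\begin{corollary}[General state spaces]
\label{cor:general}
Let $P$ be a Markov kernel with invariant probability $\pi$. Fix a finite
measurable partition such that every $\pi(I)>0$, the matrix $\bar P_\pi$ is
irreducible, and $\delta<1$. If $x^0$ charges every block and
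$\Rf(x^0)<\infty$, then Algorithm~\ref{alg:iad} with $S=P$ is well defined,
$\Rf(x^k)\le\delta^k\Rf(x^0)$, and $\|y^k-\pi\|_{\rm TV}=O(\delta^{k/2})$.
\end{corollary}

In exact milestoning \citep{bellorivas2015}, the blocks are hypersurfaces and $P$
gives the point at which a trajectory next hits a different hypersurface.
Corollary~\ref{cor:general} applies to that method with its coarse eigenvector
step, in the absence of sampling error.

\subsection{Input--output systems and discounted occupancies}

Consider the system $x=xA+b$, where $A\ge0$, $b\ge0$, and the row sums of $A$ are
at most $\gamma<1$. Suppose that its solution $x^\star$ is positive. Iterative
aggregation chooses $y^k=\sum_Iz_I^kx_I^k$, now without a normalization
constraint, and updates by
\begin{equation}
\label{eq:linear}
  (y^kA+b)(I)=y^k(I)\quad\text{for all }I,
  \qquad x^{k+1}=y^kA+b.
\end{equation}
Aggregation with positive weights $s$ satisfying $As<s$, as in
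\citet{mandel1983}, reduces to this form under the substitution
$x_i\mapsto x_is_i$. Define $\Rf$ with $x^\star$ in place of $\pi$.

\begin{theorem}[Nonnegative linear systems]
\label{thm:linear}
For every partition and every positive $x^0$, the iteration \eqref{eq:linear} is
well defined and
\[
  D(x^\star\|x^k)\le\frac{\gamma^k}{1-\gamma}\,\Rf(x^0),\qquad k\ge1.
\]
\end{theorem}

PageRank vectors and discounted occupancy measures correspond to $A=\gamma P$ and
$b=(1-\gamma)\mu_0$, where $\mu_0$ is a probability vector. From the uniform
start, Pinsker's inequality gives
$\|x^k-x^\star\|_1^2\le2\gamma^k\log(n)/(1-\gamma)$ for $k\ge1$, whatever the
partition.

\section{Simultaneous and sequential smoothers}
\label{sec:smoothers}

\subsection{Block-diagonal preconditioners}

Call a smoother \emph{simultaneous} if
\[
  S=\Id+(P-\Id)R\ge0
\]
for an invertible matrix $R$ that is block diagonal with respect to the
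partition. Each block is then corrected using only its own part of the residual
$yP-y$. Every splitting $\Id-P=M-N$ with $M$ block diagonal, $M^{-1}\ge0$, and
$N\ge0$ gives such a smoother, with $R=M^{-1}$ and $S=NM^{-1}$. For $K\ge2$ the
examples include the power method, point Jacobi, block Jacobi, and Gauss--Seidel
performed separately inside each block.

Let $\sX_+$ be the support of $R^{-1}\one$, and let $d$ be the vector of absolute
values of its entries. We show in Appendix~\ref{app:local} that
\[
  Q_{ij}:=S_{ij}d_j/d_i,\qquad i,j\in\sX_+,
\]
is an irreducible stochastic matrix and that every block meets $\sX_+$.

\begin{theorem}[Simultaneous smoothers]
\label{thm:local}
Let $S$ be a simultaneous smoother. If $Q$ satisfies
Condition~\ref{cond:coalesce} for the induced partition of $\sX_+$, then
$y^k\to\pi$ geometrically in Algorithm~\ref{alg:iad} from every positive $x^0$.
The same conclusion holds, with no condition on $Q$, for the damped smoother
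$(1-\theta)\Id+\theta S$ with any $\theta\in(0,1)$.
\end{theorem}

For instance, undamped block Jacobi gives a globally convergent method whenever
$P$ is strictly positive, since all off-diagonal blocks of $Q$ are then positive.

\subsection{Block Gauss--Seidel sweeps}

The two classical sequential methods visit the blocks in a fixed order
\citep[Chapter~6]{stewart1994}. Write $x[I]$ for the unnormalized subvector on
$I$, and $P[I,J]$ for a block of $P$. The method of \citet{koury1984}, known as
KMS, replaces the smoothing step by
\begin{equation}
\label{eq:sweep}
  x^{k+1}[J]\,(\Id-P[J,J])
  =\sum_{I<J}x^{k+1}[I]\,P[I,J]+\sum_{I>J}y^k[I]\,P[I,J].
\end{equation}
The method of \citet{takahashi1975} also solves \eqref{eq:sweep}, but rescales
$x^{k+1}[J]$ to have mass $y^k(J)$ before moving to the next block.

\begin{theorem}[Failure of sequential smoothers]
\label{thm:counter}
There are a strictly positive $8\times8$ stochastic matrix and an ordered
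partition into five blocks such that, for Lebesgue-almost every positive starting
vector, neither KMS nor Takahashi's method converges to $\pi$.
\end{theorem}

On this instance the power and block Jacobi versions converge from every positive
starting vector. The difference is that a sweep updates the later blocks from a
vector that is no longer calibrated.

\section{Conclusion}

The coarse solve in IAD may increase the error, but it preserves the refinement
error and ensures that the next smoothing step cannot increase it. This gives
global convergence with one damped simultaneous smoothing step for every
irreducible chain and partition. The corresponding statement is false for the two
classical sequential methods.

Some questions lie outside these results. For undamped smoothers,
Condition~\ref{cond:coalesce} is sufficient, and we do not claim that it is
necessary. The Lyapunov function depends on the partition, so it does not cover
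methods that choose new blocks in every cycle. Our multilevel guarantee uses a
residual tolerance and does not cover a V-cycle with a fixed amount of work per
level.

\appendix

\section{Auxiliary results}

\subsection{Standard tools}

Write $\bar p=(p(I))_I$ for the vector of block masses. Substituting
$p_i=p(I)p_I(i)$ into the definition of $D$ gives the chain rule
\begin{equation}
\label{eq:chain}
  D(p\|p')=D(\bar p\|\bar p')+\sum_Ip(I)\,D(p_I\|p'_I),
\end{equation}
which does not require normalization. For probability vectors $a,a'$ and
probability measures $\mu_I,\mu'_I$, the log-sum inequality gives
\begin{equation}
\label{eq:mixture}
  D\Bigl(\sum_Ia_I\mu_I\,\Big\|\,\sum_Ia'_I\mu'_I\Bigr)
  \le D(a\|a')+\sum_Ia_I\,D(\mu_I\|\mu'_I).
\end{equation}

If a Markov kernel $P$ satisfies $\|P(i,\cdot)-P(j,\cdot)\|_{\rm TV}\le\delta$
for all $i,j$ in a measurable set $E$, then probability measures $p,p'$ on $E$
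with finite divergence satisfy
\begin{equation}
\label{eq:dobrushin}
  D(pP\|p'P)\le\delta\,D(p\|p').
\end{equation}
This is due to \citet{cohen1993} for finite spaces; see \citet{delmoral2003} for
general spaces. The case $\delta=1$ is the data-processing inequality.

We also use the Markov chain tree theorem. The stationary probability of a state
in an irreducible chain on $K$ states is proportional to a sum over the spanning
trees directed toward that state. Each tree contributes the product of its $K-1$
transition probabilities.

\subsection{Dissipation and oscillation}

Let $\phi(t)=t-1-\log t$, which is nonnegative for $t>0$.

\begin{lemma}[Dissipation formula]
\label{lem:dissipation}
Let $p,p'$ be probability vectors with the same support. Put $u=p'/p$ on that
support, and put $v=(p'P)/(pP)$ on the support of $pP$. Then
\[
  D(p\|p')-D(pP\|p'P)=\sum_{i,j:\,p_iP_{ij}>0}p_iP_{ij}\,\phi(u_i/v_j).
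\]
\end{lemma}

\begin{proof}
For each $j$ we have $\sum_ip_iP_{ij}u_i/v_j=(pP)_j$, so the terms $t-1$ sum to
zero. The logarithmic terms sum to
$-\sum_ip_i\log u_i+\sum_j(pP)_j\log v_j$, which is the left-hand side.
\end{proof}

\begin{lemma}[Comparison with logarithmic oscillation]
\label{lem:scalar}
Let $h\ge0$ and $B\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\phi(t)\le h$, then $|\log t|\le\ell(h)$.
\item Let $p,p'$ be probability vectors with the same support, and let
$g=\log(p'/p)$ there. If $\max g-\min g\le2B\ell(h)$, then $D(p\|p')\le4B^2h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=|\log t|$. If $t\ge1$, then $\phi(t)\ge a^2/2$. If $t<1$, then
$\phi(t)=e^{-a}-1+a\ge a^2/(2+a)$. Indeed, this inequality is equivalent to
$(2+a)e^{-a}-2+a\ge0$, whose left-hand side vanishes at zero and has derivative
$1-(1+a)e^{-a}\ge0$. In both cases $a^2\le h(2+a)$, and so $a\le h+\sqrt{2h}$.

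For (ii), let $\Omega=\max g-\min g$. Since
$D(p\|p')=\log\mathbb E_pe^g-\mathbb E_pg$, the divergence is at most $\Omega$.
By Hoeffding's lemma it is also at most $\Omega^2/8$. If $h\le2$, then
$\ell(h)\le2\sqrt{2h}$ and $\Omega^2/8\le4B^2h$. If $h>2$, then $\ell(h)\le2h$
and $\Omega\le4Bh$.
\end{proof}

\section{Proofs of the main results}

\subsection{Calibration and refinement}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Applying \eqref{eq:chain} to both terms in the definition of $\Ds(y)$ gives
\[
  \Ds(y)=\Rf(y)-\Rf(yP)+D(\bar\pi\|\bar y)-D(\bar\pi\|\overline{yP}).
\]
The last difference equals $\sum_I\pi(I)\log\{(yP)(I)/y(I)\}$, which proves
\eqref{eq:identity}. Next, $\pi=\sum_I\pi(I)\,\pi_IP$ and
$yP=\sum_Iy(I)\,y_IP$. Hence \eqref{eq:mixture} gives
\[
  D(\pi\|yP)\le D(\bar\pi\|\bar y)+\sum_I\pi(I)\,D(\pi_IP\|y_IP).
\]
Subtracting this from the chain rule for $D(\pi\|y)$ proves the first inequality
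in \eqref{eq:blockwise}. The second is data processing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
For $i\in I$, put $t_i=y_I(i)/\pi_I(i)$. Then $\Rf(y)=\sum_i\pi_i\phi(t_i)$. By
Lemma~\ref{lem:scalar}(i), $|\log t_i|\le\beta:=\ell(\Rf(y)/\pi_{\min})$ for all
$i$. Thus $e^{-\beta}\bar P_\pi\le\bar P_y\le e^{\beta}\bar P_\pi$ entrywise.
Calibration says that $\bar y$ is stationary for $\bar P_y$. In the tree theorem,
each tree sum and the normalizing constant change by a factor between
$e^{-(K-1)\beta}$ and $e^{(K-1)\beta}$. Hence
$|\log\{y(I)/\pi(I)\}|\le2(K-1)\beta$. Since $y_i/\pi_i=t_i\,y(I)/\pi(I)$, the
second inequality follows. The first holds because each entry of $(yP)/\pi$ is a
convex combination of the entries of $y/\pi$.
\end{proof}

\subsection{Global convergence and rates}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Write $u^k=y^k/\pi$ and $v^k=x^k/\pi$. Fix $k$, and set
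\[
  E=\sum_{t=0}^{m-1}\Ds(y^{k+t}),\qquad h=E/\alpha.
\]
Lemma~\ref{lem:dissipation} with $p=\pi$ and Lemma~\ref{lem:scalar}(i) show that
\begin{equation}
\label{eq:edge}
  |\log u^{k+t}_a-\log v^{k+t+1}_{a'}|\le\ell(h)
  \qquad\text{whenever }\pi_aP_{aa'}\ge\alpha\text{ and }0\le t<m.
\end{equation}

Suppose that $i$ and $j$ coalesce along paths of length $L$, and put
$g_t=\log(u^{k+t}_{i_t}/u^{k+t}_{j_t})$. For $t\ge1$ the states $i_t$ and $j_t$
share a block, and $u^{k+t}/v^{k+t}$ is constant on blocks. Therefore
$g_t=\log(v^{k+t}_{i_t}/v^{k+t}_{j_t})$ for $t\ge1$. Applying \eqref{eq:edge} on
both paths gives $|g_t-g_{t+1}|\le2\ell(h)$ for $0\le t<L$. Since $g_L=0$, we
obtain $|\log(u^k_i/u^k_j)|\le2m\ell(h)$.

By Condition~\ref{cond:coalesce}, the oscillation of $\log u^k$ on each block is
at most $2mr\,\ell(h)$. On the block $I$, this function differs from
$\log(y^k_I/\pi_I)$ by a constant. Lemma~\ref{lem:scalar}(ii) with $B=mr$
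therefore gives
\[
  \Rf(x^k)=\Rf(y^k)\le4m^2r^2E/\alpha.
\]
Summing \eqref{eq:identity} over $m$ cycles gives
$\Rf(x^{k+m})\le\Rf(x^k)-E+\sum_{t<m}\Cl(y^{k+t})$. Together, these two
inequalities prove \eqref{eq:global}.

If $\Cl(y^k)\to0$, then \eqref{eq:global} implies $\Rf(y^k)\to0$, so
$y^k_I\to\pi_I$ for every block. Any limit point of $(y^k)$ thus has the form
$\sum_Iz_I\pi_I$ for a probability vector $z$. Passing to the limit in
$(y^kP)(I)\le e^{\Cl(y^k)}y^k(I)$ gives $z\bar P_\pi\le z$. Both sides have mass
one, so equality holds and $z=\bar\pi$. Hence $y^k\to\pi$ and
$x^{k+1}=y^kP\to\pi$. For exact coarse solves, \eqref{eq:global} and
Lemma~\ref{lem:accuracy} give a geometric rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $y=y^k$ and $\Delta_I=D(\pi_I\|y_I)-D(\pi_IP\|y_IP)$. By
Theorem~\ref{thm:identity}, it suffices to prove
$\Delta_I\ge(1-\eta)D(\pi_I\|y_I)$ for each block. For (a), this is
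\eqref{eq:dobrushin} applied on $I$.

For (b), call a transition $i\to j$ inside $I$ strong if $P_{ij}\ge p_0$.
Stationarity gives $\pi_j\ge p_0\pi_i$ along a strong transition. Every state of
$I$ can be reached from its most probable state by at most $n_0-1$ strong
transitions, so $\pi_I(i)\ge p_0^{n_0-1}/n_0$ on $I$. If $i\to j$ is strong, both
$\pi_I(i)P_{ij}$ and $\pi_I(j)P_{jj}$ are therefore at least $p_0^{n_0}/n_0$.

Put $h=n_0\Delta_I/p_0^{n_0}$, and apply Lemma~\ref{lem:dissipation} with
$p=\pi_I$ and $p'=y_I$. By Lemma~\ref{lem:scalar}(i), both $\log u_i$ and
$\log u_j$ lie within $\ell(h)$ of $\log v_j$. The oscillation of $\log u$ on $I$
is consequently at most $2n_0\ell(h)$. Lemma~\ref{lem:scalar}(ii) gives
$D(\pi_I\|y_I)\le4n_0^3\Delta_I/p_0^{n_0}$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Suppose that $x^k$ charges every block and $\Rf(x^k)<\infty$. Then
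$\pi_I\ll x^k_I$, so $\bar P_{x^k}(I,J)>0$ whenever $\bar P_\pi(I,J)>0$. Thus
$\bar P_{x^k}$ is irreducible, $z^k$ is unique and positive, and
$x^{k+1}(I)=z^k_I>0$. Moreover, $D(\pi\|y^k)<\infty$ by \eqref{eq:chain}. The
proofs of Theorems~\ref{thm:identity} and~\ref{thm:rate}(a) use only
\eqref{eq:chain}--\eqref{eq:dobrushin}, which hold for measures, and all their
terms are finite. Hence $\Rf(x^{k+1})\le\delta\,\Rf(x^k)$, and induction applies.

Pinsker's inequality now gives $\|x^k_I-\pi_I\|_{\rm TV}=O(\delta^{k/2})$, and
therefore $\bar P_{x^k}-\bar P_\pi=O(\delta^{k/2})$. By the tree theorem, the
stationary distribution is a Lipschitz function of the matrix near $\bar P_\pi$.
So $z^k-\bar\pi=O(\delta^{k/2})$, and the bound for $y^k=\sum_Iz^k_Ix^k_I$
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For positive $x$, the matrix $\bar A_x(I,J)=(x_IA)(J)$ has row sums at most
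$\gamma$. The coarse equation thus has the unique solution
$z=\bar b\sum_{t\ge0}\bar A_x^t$. The zero pattern of $\bar A_x$, and hence that
of $z$, does not depend on $x$. For $x=x^\star$ the solution is
$(x^\star(I))_I>0$, so $z$ is always positive. Then $y^kA+b$ has the same support
as $x^\star A+b=x^\star$, and all iterates are positive.

The function $\psi(a,a')=a\log(a/a')-a+a'$ is jointly convex and positively
homogeneous, hence subadditive. It is nonnegative and vanishes when $a=a'$.
Therefore
\begin{equation}
\label{eq:discount}
  D(x^\star\|x^{k+1})=D(x^\star A+b\,\|\,y^kA+b)
  \le\sum_{i,j}A_{ij}\,\psi(x^\star_i,y^k_i)
  \le\gamma\,D(x^\star\|y^k).
\end{equation}
The vectors $y^k$ and $x^{k+1}$ have the same block masses, so their chain rules
\eqref{eq:chain} have the same coarse term $G_k\ge0$. Thus \eqref{eq:discount}
reads
\[
  G_k+\Rf(x^{k+1})\le\gamma\{G_k+\Rf(x^k)\}.
\]
This yields both $\Rf(x^{k+1})\le\gamma\Rf(x^k)$ and
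$G_k\le\gamma\Rf(x^k)/(1-\gamma)$. Hence
\[
  D(x^\star\|y^k)=G_k+\Rf(x^k)\le\frac{\gamma^k}{1-\gamma}\Rf(x^0).
\]
One more application of \eqref{eq:discount} completes the proof.
\end{proof}

\subsection{Simultaneous smoothers}
\label{app:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We reduce the iteration to IAD with one power step for the chain $Q$.

\emph{The chain $Q$.}
Since $S\ge0$ and $\pi S=\pi$, the matrix $\widehat S_{ji}=\pi_iS_{ij}/\pi_j$ is
stochastic. A row vector $\sigma$ satisfies $\sigma\widehat S=\sigma$ exactly when
the column vector $\sigma/\pi$ is fixed by $S$. Because $P$ is irreducible and
$R$ is invertible, the column vectors fixed by $S$ are the multiples of
$R^{-1}\one$. Hence $\widehat S$ has a unique stationary distribution $\sigma$,
and $\sigma/\pi$ is a positive multiple of $d$. Rescale $d$ so that
$d=\sigma/\pi$, which does not change $Q$.

The set $\sX_+$ is the support of $\sigma$. It is therefore the only closed
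communicating class of $\widehat S$, and $\sX_0=\sX\setminus\sX_+$ is transient.
On $\sX_+$, the matrix $Q_{ij}=\sigma_j\widehat S_{ji}/\sigma_i$ is the time
reversal of $\widehat S$. So $Q$ is stochastic and irreducible, with stationary
distribution $\sigma$.

\emph{Equivalence of the two calibrations.}
We have $Rd=\kappa\one$ for some $\kappa\ne0$. Let $d^I$ be the column vector
equal to $d$ on $I$ and to zero elsewhere. Since $R$ is block diagonal,
$Rd^I=\kappa\one_I$. In particular $d^I\ne0$, so every block meets $\sX_+$. For
every row vector $y$,
\begin{equation}
\label{eq:samebalance}
  (yS-y)\,d^I=(yP-y)\,Rd^I=\kappa\,\{(yP)(I)-y(I)\}.
\end{equation}
Write $\widetilde y=(y_id_i)_{i\in\sX_+}$. The identity $Sd=d$ forces $S_{ij}=0$
for $i\in\sX_0$ and $j\in\sX_+$, and therefore $\widetilde{yS}=\widetilde yQ$. By
\eqref{eq:samebalance}, $y$ satisfies the balance equations
\eqref{eq:calibrated} for $P$ exactly when $\widetilde y$ satisfies them for $Q$.

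The coarse solve ignores the scale of its input, so we may normalize each $y^k$
by $y^kd=1$. Then $\widetilde x^k$ and $\widetilde y^k$ are precisely the iterates
of Algorithm~\ref{alg:iad} for the chain $Q$ with smoother $Q$. By
Theorem~\ref{thm:global}, the ratios $u^k=y^k/\pi$ and $v^k=x^k/\pi$ converge
geometrically to one on $\sX_+$.

\emph{The remaining states.}
The factor $c^k=u^k/v^k$ is constant on blocks, and every block meets $\sX_+$.
Hence $c^k\to1$ geometrically on all of $\sX$. Regard the ratios as column
vectors, so that $v^{k+1}=\widehat Su^k$. The restriction $e^k$ of $u^k-\one$ to
$\sX_0$ then satisfies
\[
  e^{k+1}=C_k\,\widehat S[\sX_0,\sX_0]\,e^k+\xi^k,
\]
where $C_k$ is the diagonal matrix of $c^{k+1}$ on $\sX_0$ and $\xi^k\to0$
geometrically. By transience, $\widehat S[\sX_0,\sX_0]$ has spectral radius less
than one, so it is a strict contraction in some norm. Since $C_k\to\Id$, the
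products $C_k\widehat S[\sX_0,\sX_0]$ are uniform contractions in that norm for
large $k$. Thus $e^k\to0$ geometrically. Restoring the normalization to mass one
preserves geometric convergence.

Finally, $(1-\theta)\Id+\theta S$ is the simultaneous smoother with
preconditioner $\theta R$. Its associated chain is $(1-\theta)\Id+\theta Q$, which
has a positive diagonal and so satisfies Condition~\ref{cond:coalesce}.
\end{proof}

\subsection{Sequential smoothers}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We first find an unstable eigenvalue for a sparse chain, and then perturb the
chain.

\emph{The chain.}
Let $q=3/4$. The states are $f_0,\ldots,f_4$ and $g_1,g_2,g_3$. The transitions
\[
  f_0\to f_1\to f_2\to f_3\to f_4,\qquad g_3\to g_2\to g_1\to f_0
\]
have probability one. From $f_4$ the chain moves to $g_3$ with probability $q$
and to $f_0$ with probability $1-q$. The stationary weights are proportional to
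$1$ at each $f_j$ and to $q$ at each $g_j$. The ordered blocks are
\[
  \{f_0\},\quad\{f_1,g_1\},\quad\{f_2,g_2\},\quad\{f_3,g_3\},\quad\{f_4\}.
\]

For a calibrated vector $y$, let $F_j$ and $G_j$ be the values of $y/\pi$ at
$f_j$ and $g_j$, scaled so that $F_4=1$. The shapes within the blocks are
described by $\tau_j=\log(F_j/G_j)$, $j=1,2,3$. One cycle of either method is a
real-analytic map $\Phi:\tau\mapsto\tau'$ of $\mathbb R^3$ with $\Phi(0)=0$.

\emph{Linearization.}
Calibration means that the net flow vanishes across each cut between consecutive
blocks. This gives
\[
  F_3=1,\qquad F_{j-1}=qG_j+1-q\quad(j=1,2,3).
\]
Write $F_j=1+a_j$. Then $a_3=0$ and $G_j=1+a_{j-1}/q$, so to first order
$\tau_j=a_j-a_{j-1}/q$. This is an invertible linear change of variables from
$(a_0,a_1,a_2)$.

The KMS sweep \eqref{eq:sweep} assigns the ratio $qG_1+1-q=F_0$ to $f_0$, and
then the same ratio to $f_1,f_2,f_3$. It assigns the ratios $G_2,G_3,1$ to
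$g_1,g_2,g_3$. In Takahashi's method, the rescaling factors of the first two
blocks equal one, since $F_0+qG_2=F_1+qG_1$. The factor for $\{f_2,g_2\}$ is
\[
  \frac{F_2+qG_2}{F_0+qG_3}=\frac{1+q+a_1+a_2}{1+q+a_0+a_2},
\]
and it multiplies the ratio passed on to $f_3$. To first order, both methods
therefore give
\[
  \tau'_1=a_0-a_1/q,\qquad
  \tau'_2=a_0-a_2/q,\qquad
  \tau'_3=(1-s)a_0+sa_1,
\]
where $s=0$ for KMS and $s=1/(1+q)=4/7$ for Takahashi's method.

Writing $q(\tau'-\lambda\tau)=0$ in the variables $a_j$, we find that the
characteristic polynomial of $\Phi'(0)$ is
\[
  \det\begin{pmatrix}
    q+\lambda&-(1+q\lambda)&0\\
    q&\lambda&-(1+q\lambda)\\
    q(1-s)&qs&\lambda
  \end{pmatrix}
  =\lambda^3+c_2\lambda^2+c_1\lambda+c_0.
\]
Its roots satisfy
$\Theta:=\prod_{i<j}(1-\lambda_i\lambda_j)=1-c_1+c_0c_2-c_0^2$. Expanding the
determinant gives the following values.
\[
\begin{array}{l|cccc}
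  &c_2&c_1&c_0&\Theta\\\hline
  \text{KMS}&111/64&15/8&3/4&-35/256\\
  \text{Takahashi}&813/448&213/112&9/14&-19/128
\end{array}
\]
Suppose that all roots lay in the closed unit disc. If they were real, each
factor of $\Theta$ would be nonnegative. If $\lambda_2=\bar\lambda_1$ and
$\lambda_3$ were real, then
$\Theta=(1-|\lambda_1|^2)\,|1-\lambda_1\lambda_3|^2\ge0$. Since $\Theta<0$, the
matrix $\Phi'(0)$ has an eigenvalue of modulus greater than one for both methods.
It is invertible because $c_0\ne0$.

\emph{A positive matrix and almost every start.}
Replace $P$ by $(1-\varepsilon)P+\varepsilon\one\pi$, which is strictly positive
and has the same stationary distribution. The map $\Phi$ remains real-analytic
and fixes zero, and $\Phi'(0)$ depends continuously on $\varepsilon$. Fix
$\varepsilon>0$ so small that, for both methods, $\Phi'(0)$ is still invertible
and still has an eigenvalue of modulus greater than one.

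By the center-stable manifold theorem \citep[Theorem~III.7]{shub1987}, the points
whose forward orbits stay in a sufficiently small neighborhood of zero lie in a
$C^1$ submanifold $W$ of dimension at most two. Every orbit converging to zero
thus starts in $\bigcup_{k\ge0}\Phi^{-k}(W)$. The analytic function $\det\Phi'$
is not identically zero, so $\Phi$ is a local diffeomorphism outside a null set.
Preimages of null sets under $\Phi$ are therefore null, and the union is null.
Finally, convergence to $\pi$ requires $\tau\to0$, and the map from $x^0$ to its
shape coordinates $\tau$ is a submersion. The starting vectors from which either
method converges to $\pi$ consequently form a null set.
\end{proof}

\end{document}
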